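\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Rf}{R_\textnormal{coded,f}}
\newcommand{\Rd}{R_\textnormal{coded,d}}
\newcommand{\Pe}{P_\textnormal{e}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Asymptotic Capacity of the Symmetrical Binary-Symmetric Parallel-Relay Network:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit the binary-symmetric parallel-relay network. For the symmetrical network with fixed cross-over probabilities below one half, the main theorem of Ong, Johnson, and Kellett says that forwarding relays achieve every rate below an end-to-end mutual information, which approaches the capacity as relays are added. We give a short, self-contained proof built on one random variable, the likelihood ratio of the wrong bit to the right one. Multiplying over time gives the achievable rate, and multiplying over the relays gives its limit. The only limit theorem used is the weak law of large numbers. The proof yields an explicit exponential bound on the gap to the capacity and also covers uncoded transmission. It extends to unequal channels whenever the product of their end-to-end Bhattacharyya parameters tends to zero.
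\end{abstract}

\section{Introduction}

In the binary-symmetric parallel-relay (BSPR) network, a source reaches a destination only through $K$ relays, and each of the $2K$ links is a binary symmetric channel. A \emph{forwarding} relay repeats each bit it hears, errors included. When all relays forward, the destination sees $K$ noisy copies $\bar Y=(Y_1,\dotsc,Y_K)$ of each source bit $U$.

Ong, Johnson, and Kellett~\cite{ojk} found that this scheme loses almost nothing in a large symmetrical network. Their result~\cite[Thm.~9]{ojk}, which we call the main theorem, has two parts. With coding at the source, every rate below $\Rf\triangleq I(U;\bar Y)$ is achievable, where $U$ is uniform. Moreover, $\Rf$ approaches the capacity $C$ as $K\to\infty$. They obtain the first part from the channel coding theorem. For the second, they bound $C$ by Fano's inequality and estimate $H(\bar Y)$ using strongly typical sets.\footnote{The estimate in~\cite[App.~G]{ojk} assumes a positive rational cross-over probability. It also shrinks the typical set to one type while treating its probability as close to one, although one type has probability $O(K^{-1/2})$. Neither issue arises here.}

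The convergence of $I(U;\bar Y)$ has also been studied outside relay networks. Exponential decay of the information missing after repeated observations goes back to R\'enyi~\cite{renyi}; see also Vajda~\cite{vajda} and Hellman and Raviv~\cite{hr}. The shortest arguments we know for the present channel are two given by Rameshwar and Weinberger~\cite{rw}. One takes a majority vote and applies the data-processing inequality and the Chernoff bound~\cite[Sec.~III]{rw}. The other~\cite[Cor.~IV.1]{rw} quotes the inequality $H(U|\bar Y)\le\log(1+\beta)$, where $\beta$ is the Bhattacharyya parameter. Ar\i kan~\cite[Prop.~2]{arikan} proves that inequality from the monotonicity of R\'enyi entropies and Jensen's inequality. Either argument must be joined to a coding theorem and a converse to give the main theorem.

Our proof calls on none of these results. Let $L$ be the factor by which the likelihood changes when the transmitted bit is flipped. It depends on the noise alone, and it is a product of independent factors, one per relay. Expanding $\prod_t(1+L[t])$ shows that rates below $1-\Ex\log(1+L)=\Rf$ are achievable. The scalar inequality $\ln(1+L)\le\sqrt L$ then gives the limit in one line.

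The individual devices are classical. Bounding the missing information by square roots is R\'enyi's idea~\cite{renyi}, and Lemma~\ref{lem:gap} is a binary form of it. Random coding is due to Shannon~\cite{shannon}. Its analysis by a truncated union bound and Markov's inequality appears in Polyanskiy, Poor, and Verd\'u~\cite{ppv} and in Lomnitz and Feder~\cite{lf}. The counting proof of $C\le1$ is folklore. What we offer is the reduction of both parts of the theorem to elementary calculations with the same variable $L$.

\subsection{Main Results}

The complete proof of the main theorem consists of Theorem~\ref{thm:upper}, Lemma~\ref{lem:gap}, and Theorem~\ref{thm:coded}. Each holds for every BSPR network.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives $C\le1$.
\item Lemma~\ref{lem:gap} gives $\Rf\ge1-\beta\log e$, with $\beta$ defined in~\eqref{eq:beta}.
\item Theorem~\ref{thm:coded} shows that all rates below $\Rf$ are achievable, and Theorem~\ref{thm:uncoded} bounds the uncoded bit error probability by $\beta$.
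\item Theorem~\ref{thm:main} assembles these into the main theorem and its uncoded counterpart, for symmetrical networks with fixed cross-over probabilities in $[0,\frac12)$. Corollary~\ref{cor:finite} gives a sufficient number of relays for a prescribed gap, and Corollary~\ref{cor:general} treats general networks with $\beta\to0$.
\end{itemize}
For completeness, Theorem~\ref{thm:decoding} recovers the conclusions of~\cite{ojk} on decoding relays by standard arguments. The main proof uses neither that theorem nor the appendices.

\section{Channel Model and Notation}

We use the model of~\cite{ojk}. In each network use, the source sends a bit $U$ and relay $i\in\{1,\dotsc,K\}$ sends a bit $X_i$. Relay $i$ and the destination receive, respectively,
\begin{equation}
V_i=U\oplus Z_i \quad\text{and}\quad Y_i=X_i\oplus E_i .
\end{equation}
Here $\Pr\{Z_i=1\}=p_{s,i}$ and $\Pr\{E_i=1\}=p_{i,d}$ lie in $[0,\frac12]$. The noise bits are independent across links and time, and independent of the message. We write $A[t]$ for the value of $A$ at time $t$, $\log$ for the base-two logarithm, and $H(p)$ for the binary entropy function.

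An $(M,n)$ code carries a message $W$, uniform on $M$ values, in $n$ network uses. The source word $(U[1],\dotsc,U[n])$ is a function of $W$. Each $X_i[t]$ is a function of $V_i[1],\dotsc,V_i[t-1]$. The estimate $\hat W$ is a function of all the bits that reach the destination, and $\Pe\triangleq\Pr\{\hat W\ne W\}$. A rate $R\ge0$ is \emph{achievable} if there are $(\lceil2^{nR}\rceil,n)$ codes with $\Pe\to0$ as $n\to\infty$. The supremum of such rates is the capacity $C$.

\begin{definition}
We call the network \emph{symmetrical} if all $p_{s,i}$ have a common value $p_s<\frac12$ and all $p_{i,d}$ have a common value $p_d<\frac12$.
\end{definition}

\section{An Upper Bound to Capacity}

\begin{theorem}\label{thm:upper}
Every BSPR network has $C\le1$.
\end{theorem}

\begin{IEEEproof}
Fix all the noise bits. Whatever the relays do, $\hat W$ is then a function of the $n$ source bits, so at most $2^n$ messages are decoded correctly. Averaging over the noise gives $1-\Pe\le2^n/M$, which tends to zero at any rate above one.
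\end{IEEEproof}

\section{A Likelihood Ratio for Forwarding Relays}

Forwarding relays send $X_i[t+1]=V_i[t]$, so $n$ source bits take $n+1$ network uses. Indexing each output by the source bit it carries, we get the memoryless channel
\begin{equation}
Y_i=U\oplus N_i,\qquad i=1,\dotsc,K.
\end{equation}
The bits $N_i[t]\triangleq Z_i[t]\oplus E_i[t+1]$ are independent. Let $p_i\triangleq\Pr\{N_i=1\}$ and $q_i\triangleq1-p_i$, so that
\begin{equation}\label{eq:p}
1-2p_i=(1-2p_{s,i})(1-2p_{i,d}).
\end{equation}

With $P(\bar y|u)$ denoting the law of this channel, define
\begin{equation}
L\triangleq\frac{P(\bar Y|U\oplus1)}{P(\bar Y|U)}=\prod_{i=1}^K L_i,
\quad
L_i\triangleq\begin{cases}p_i/q_i,&N_i=0,\\ q_i/p_i,&N_i=1.\end{cases}
\end{equation}
We discard noise values of probability zero, so $L$ is bounded. Note that $L$ is a function of the noise alone. Its factors are independent, with $\Ex\sqrt{L_i}=q_i\sqrt{p_i/q_i}+p_i\sqrt{q_i/p_i}$. Hence
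\begin{equation}\label{eq:beta}
\beta\triangleq\Ex\sqrt L=\prod_{i=1}^K2\sqrt{p_iq_i}.
\end{equation}
If some $p_i=0$, then $L=0$ and~\eqref{eq:beta} still holds.

\begin{lemma}\label{lem:gap}
In every BSPR network,
\begin{equation}\label{eq:gap}
1-\Rf=\Ex\log(1+L)\le\beta\log e .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For uniform $U$, the posterior probability of the transmitted bit is $1/(1+L)$. So $1-I(U;\bar Y)=H(U|\bar Y)=\Ex\log(1+L)$. For $x\ge0$ we have $\ln(1+x^2)\le x$, since both sides vanish at zero and the left side has slope $2x/(1+x^2)\le1$. Put $x=\sqrt L$ and take expectations.
\end{IEEEproof}

\section{Lower Bounds to Capacity}

\subsection{Coded Transmission with Forwarding Relays}

\begin{theorem}\label{thm:coded}
In every BSPR network, each rate $R<\Rf$ is achievable with forwarding relays.
\end{theorem}

\begin{IEEEproof}
Draw $M=\lceil2^{(n+1)R}\rceil$ codewords independently and uniformly from $\{0,1\}^n$, and let the destination choose a most likely one. Condition on the message, its codeword, and the noise. Any other codeword differs from the transmitted one on a uniformly random set $\mathcal T\subseteq\{1,\dotsc,n\}$, and it can be chosen only if $\prod_{t\in\mathcal T}L[t]\ge1$. The number of sets with this property is at most
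\begin{equation}
\sum_{\mathcal T}\prod_{t\in\mathcal T}L[t]=\prod_{t=1}^n(1+L[t]).
\end{equation}
Summing over the $M-1$ other codewords, the conditional error probability is at most
\begin{equation}
A_n\triangleq2^{(n+1)R}\,2^{-n}\prod_{t=1}^n(1+L[t]).
\end{equation}
By the weak law of large numbers and~\eqref{eq:gap}, $\frac1n\log A_n\to R-\Rf<0$ in probability. Hence $\Ex\min\{1,A_n\}\to0$. This quantity bounds the average of $\Pe$ over codebooks, and for each $n$ some codebook is no worse than the average.
\end{IEEEproof}

\subsection{Uncoded Transmission with Forwarding Relays}

Now let the source send $n$ message bits unchanged, at rate $n/(n+1)$. The destination chooses a most likely value for each bit. In a symmetrical network, this is a majority vote.

\begin{theorem}\label{thm:uncoded}
In every BSPR network, this scheme gets each bit wrong with probability at most $\beta$, and hence has $\Pe\le n\beta$.
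\end{theorem}

\begin{IEEEproof}
A bit can be wrong only if $L\ge1$, and $\Pr\{L\ge1\}\le\Ex\sqrt L=\beta$.
\end{IEEEproof}

\section{Capacity vs.\ Number of Relays}

\subsection{Forwarding Relays}

\noindent{\bf Symmetrical case}

Let $p$ be the common value of the $p_i$, and let $q\triangleq1-p$. The following statement contains the main theorem~\cite[Thm.~9]{ojk} and its uncoded counterpart~\cite[Thm.~4]{ojk}.

\begin{theorem}\label{thm:main}
Fix $p_s,p_d\in[0,\frac12)$. In the symmetrical network with $K$ relays, forwarding achieves every rate below $\Rf$, and
\begin{equation}\label{eq:main}
1-(4pq)^{K/2}\log e\;\le\;\Rf\;\le\;C\;\le\;1 .
\end{equation}
As $K\to\infty$, both $\Rf$ and $C$ tend to one, so $C-\Rf\to0$. Moreover, given $R<1$, $\epsilon>0$, and any $n$ with $n/(n+1)\ge R$, uncoded transmission of $n$ bits has $\Pe\le\epsilon$ for all sufficiently large $K$.
\end{theorem}

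\begin{IEEEproof}
Here $\beta=(4pq)^{K/2}$. Lemma~\ref{lem:gap} gives the first inequality, Theorem~\ref{thm:coded} gives achievability and the second, and Theorem~\ref{thm:upper} gives the third. By~\eqref{eq:p}, $4pq=1-(1-2p)^2<1$, so $\beta\to0$. The limits follow, and Theorem~\ref{thm:uncoded} gives the last claim.
\end{IEEEproof}

If $p=0$, then $\Rf=C=1$ for every $K$. Otherwise, solving $(4pq)^{K/2}\log e\le\zeta$ for $K$ gives a closed-form bound on the threshold in~\cite[Cor.~5]{ojk}.

\begin{corollary}\label{cor:finite}
In a symmetrical network with $p>0$, we have $C-\Rf\le\zeta$ whenever $\zeta>0$ and
\begin{equation}
K\ge\frac{2\ln\big((\log e)/\zeta\big)}{\ln\big(1/(4pq)\big)}.
\end{equation}
\end{corollary}

For $\zeta=10^{-4}$ and $p=0.1$, $0.2$, $0.4$, this asks for $19$, $43$, and $470$ relays. The thresholds found numerically in~\cite{ojk} are $16$, $37$, and $387$.

\vspace{1ex}\noindent{\bf General case}

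\begin{corollary}\label{cor:general}
The limits and the uncoded claim in Theorem~\ref{thm:main} hold along any sequence of BSPR networks with $\beta\to0$. In particular, they hold if $\sum_{i=1}^K(\frac12-p_i)^2\to\infty$.
\end{corollary}

\begin{IEEEproof}
The proof of Theorem~\ref{thm:main} used symmetry only to evaluate $\beta$. In general, $\beta^2=\prod_i[1-(1-2p_i)^2]\le\exp[-\sum_i(1-2p_i)^2]$.
\end{IEEEproof}

\begin{remark}\label{rem:square}
The sum diverges under the hypothesis of~\cite[Cor.~3]{ojk}, namely that $|\mathcal M|(\frac12-\max_{i\in\mathcal M}p_i)^2\to\infty$ for some sets $\mathcal M$ of relays. For coded transmission, Remarks~3 and~11 of~\cite{ojk} state this hypothesis without the square. Appendix~\ref{app:square} shows that the square cannot be dropped.
\end{remark}

\subsection{Decoding Relays}

A \emph{decoding} relay recovers the whole message before it transmits. Define
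\begin{equation}
c_s\triangleq\min_i\,[1-H(p_{s,i})],\qquad
c_d\triangleq\sum_{i=1}^K[1-H(p_{i,d})].
\end{equation}
The next statement contains~\cite[Thms.~6 and~8]{ojk}.

\begin{theorem}\label{thm:decoding}
The following hold in every BSPR network.
\begin{enumerate}
\item Decoding at all relays achieves every rate below $\Rd\triangleq\min\{c_s,c_d\}$. If $K=1$ or $c_d\le c_s$, then $C=\Rd$.
\item If relay $i$ decodes the message with vanishing error probability, then the rate is at most $1-H(p_{s,i})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The argument is given in Appendix~\ref{app:decoding}.
\end{IEEEproof}

Combining part 2 with~\eqref{eq:main}, in a symmetrical network with $p_s>0$, forwarding strictly outperforms every scheme with a decoding relay as soon as $(4pq)^{K/2}\log e<H(p_s)$.

\section{Reflection}

The gap between $\Rf$ and one bit is the small difference between $H(\bar Y)$ and $1+H(\bar Y|U)$, two quantities that grow linearly with $K$ in a noisy symmetrical network. Writing the gap as $\Ex\log(1+L)$ removes the need to estimate either of them. The same expression measures how many words can compete with the transmitted one, so no general coding theorem is needed. Since $L$ factors over the relays, unequal channels need no reduction to equal ones.

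The price is a constant. The inequality used in~\cite{rw} gives $\beta$ where Lemma~\ref{lem:gap} gives $\beta\log e\approx1.44\beta$. This affects neither the main theorem nor the exponent in~\eqref{eq:main}, which is the exact exponent of $1-\Rf$ for $0<p<\frac12$~\cite[Thm.~III.1]{rw}.

\appendices

\section{Proof of Theorem~\ref{thm:decoding}}\label{app:decoding}

\emph{Achievability.} For one binary symmetric channel with cross-over probability $r$, we have $\Ex\log(1+L)=H(r)$. By the proof of Theorem~\ref{thm:coded}, a uniform random code on this channel has vanishing average error probability at any rate below $1-H(r)$.

Let $R<\Rd$. Since $R<c_s$, the sum of the relays' error probabilities, averaged over source codebooks, tends to zero. So one codebook serves all relays. Since $R<c_d$, the message can be split into parts, one for each link with $p_{i,d}<\frac12$, with part $i$ of rate below $1-H(p_{i,d})$. Relay $i$ encodes part $i$ and sends it in the next block, while the source sends a new message. For fixed $B$, this delivers $B$ messages in $B+1$ blocks with vanishing error probability. Taking $B$ large gives every rate below $\Rd$.

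\emph{Converse.} We use the threshold argument of Wolfowitz~\cite{wolfowitz}. Suppose that $W$ is estimated by $g(\phi(W)\oplus\Xi)$ for some functions $\phi$ and $g$. Here $\Xi\in\{0,1\}^{kn}$ has law $\mu$ and is the noise on $k$ links with cross-over probabilities $r_1,\dotsc,r_k$. For any $\tau>0$, the probability of success is
\begin{equation}
\frac1M\sum_{y}\mu\big(y\oplus\phi(g(y))\big)\le\Pr\{\mu(\Xi)>\tau\}+\frac{2^{kn}\tau}{M},
\end{equation}
as one sees by separating the successes with $\mu(\Xi)>\tau$ from the rest. Let $h\triangleq\sum_jH(r_j)$, suppose $R=k-h+2\delta$ with $\delta>0$, and take $\tau=2^{-n(h-\delta)}$. The first term tends to zero by the weak law of large numbers, and the second is at most $2^{-n\delta}$. Neither depends on $\phi$ or $g$, so the bound survives averaging over any other noise that has been held fixed.

Taking $\Xi$ to be the noise on the link into relay $i$ proves part 2. Fixing all the $Z_i[t]$ and taking $\Xi$ to consist of all the $E_i[t]$ gives $C\le c_d$. For $K=1$, fixing the $E_1[t]$ and taking $\Xi$ to consist of the $Z_1[t]$ gives $C\le c_s$. These two bounds complete part 1. \hfill$\blacksquare$

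\section{Proof of the Last Claim in Remark~\ref{rem:square}}\label{app:square}

We have $\min\{1,L\}\le\log(1+L)$ and $\Ex\max\{1,L\}\le1+\Ex L\le2$. Since $L=\min\{1,L\}\max\{1,L\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\beta^2\le\Ex\min\{1,L\}\;\Ex\max\{1,L\}\le2(1-\Rf).
\end{equation}

Take $p_{s,i}=0$ and $1-2p_{i,d}=\delta_i\triangleq(i+1)^{-2/3}$. With $\mathcal M=\{1,\dotsc,K\}$, the hypothesis without the square holds, because $K\delta_K/2\to\infty$. However, $\sum_i\delta_i^2$ converges and each $\delta_i<1$, so $\beta^2=\prod_i(1-\delta_i^2)$ stays bounded away from zero. By~\eqref{eq:lower}, $\Rf$ stays bounded away from one.

On the other hand, $H''\le-4$ gives $1-H(p_{i,d})\ge\delta_i^2/2$, and
\begin{equation}
\sum_{i=1}^\infty\delta_i^2>\int_2^\infty x^{-4/3}\,dx=3\cdot2^{-1/3}>2 .
\end{equation}
So $c_d>1=c_s$ for all large $K$, and then $C=1$ by Theorems~\ref{thm:upper} and~\ref{thm:decoding}. Thus $C-\Rf$ does not tend to zero. \hfill$\blacksquare$

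\begin{thebibliography}{10}

\bibitem{ojk}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``On the capacity of the binary-symmetric parallel-relay network,'' arXiv:1207.3574, 2012.

\bibitem{renyi}
A.~R\'enyi, ``On the amount of information concerning an unknown parameter in a sequence of observations,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~9, 1964.

\bibitem{vajda}
I.~Vajda, ``Rate of convergence of the information in a sample concerning a parameter,'' \emph{Czechoslovak Math. J.}, vol.~17, no.~2, pp. 225--231, 1967.

\bibitem{hr}
M.~E. Hellman and J.~Raviv, ``Probability of error, equivocation, and the Chernoff bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, pp. 368--372, 1970.

\bibitem{rw}
V.~A. Rameshwar and N.~Weinberger, ``Information rates over multi-view channels,'' arXiv:2405.07264, 2024.

\bibitem{arikan}
E.~Ar\i kan, ``Source polarization,'' arXiv:1001.3087, 2010.

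\bibitem{shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp. 379--423 and 623--656, 1948.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp. 2307--2359, 2010.

\bibitem{lf}
Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.

\bibitem{wolfowitz}
J.~Wolfowitz, ``The coding of messages subject to chance errors,'' \emph{Illinois J. Math.}, vol.~1, pp. 591--606, 1957.

\end{thebibliography}

\end{document}
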